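# Limits on valid inequalities for lot-sizing with separable concave costs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the convex hull of the uncapacitated lot-sizing set with indicator variables and concave production costs. For linear costs, the $(\ell,S)$ inequalities describe this hull. Lim, Linderoth and Luedtke tilted these inequalities to account for concave costs while keeping their closed-form separation. We show that no family with separation of this kind can complete the description in the original variables. Fix any continuous concave cost that is not linear, and use it in every period. We prove that every polytope having an extended formulation with at most $N$ rows and $N$ nonzeros is a section of the hull on $O(N)$ periods, for suitable positive real demands. Consequently, on some $n$-period instances, an exact description by $D$ nested levels of maxima and affine combinations needs size $2^{\Omega(n/D)}$. The tilted inequalities have two levels and size $O(n^2)$. The lower bound also holds for unit demands and the cost $\min\{x,n/2\}$. For quadratic costs, testing membership in the hull is P-complete, and it has a strongly polynomial algorithm if and only if linear programming does.

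**Mathematics Subject Classification** 90C11 · 90C26 · 90C60

## 1 Introduction

Uncapacitated lot-sizing is a standard example of a problem for which cutting planes work as well as one could hope. The $(\ell,S)$ inequalities describe its convex hull, and a most violated one is found by inspection [1]. Lim, Linderoth and Luedtke [12] extended these inequalities to concave production costs by a procedure that they call *tilting*. Their inequalities are equally easy to separate, and they close most of the gap on the uncapacitated test instances in [12]. Since the concave problem is still solved by a shortest path computation [18,20], it is natural to look for a larger family that describes the hull and is still simple to separate. We show that nonlinearity of the cost rules this out.

Let $f:\mathbb R_+\to\mathbb R$ be continuous and concave, with $f(0)=0$. These assumptions hold throughout. Given demands $d_1,\dots,d_n>0$, write $D_{i\ell}:=d_i+\dots+d_\ell$, and let $y_\ell:=\sum_{i\le\ell}x_i-D_{1\ell}$ denote the inventory. We study

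$$Q:=\operatorname{conv}\{(x,z,t):\ z\in\{0,1\}^n,\ y\ge0,\ y_n=0,\ 0\le x_i\le D_{in}z_i,\ t_i\ge f(x_i)\text{ for }i\in[n]\},$$

where $[n]:=\{1,\dots,n\}$. The model in [12] allows $y_n>0$. The set $Q$ is a face of that hull, so our lower bounds apply there too. They also apply to costs $w_ix+q_if(x)$ with $q_i>0$, which give a linearly isomorphic polyhedron. The quadratic costs used in the experiments of [12] have this form.

Earlier work on related concave sets includes exact algorithms for lot-sizing based on reformulations with additional variables [13], and relaxations for power functions over a polytope, where optimization is NP-hard in general [5]. Our result is closer to the universality theorems for two-commodity flows [9], traveling salesman polytopes [3], three-way transportation polytopes [4] and local marginal polytopes [15]. Like those in [4,9,15], our proof simulates a linear system one short equation at a time. Here both optimization and the underlying mixed-integer linear set are easy. The simulation must therefore come from the shape of $f$, and we show that every nonlinear shape suffices.

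The rest of the paper is organized as follows. In Sect. 2, we formalize closed-form separation and state the universality theorems. In Sect. 3, we describe the tangent cones of $Q$. We apply this description in Sect. 4 to all nonlinear costs other than quadratics and exponentials, and in Sect. 5 to these two exceptions. Section 6 derives the lower bounds, and Sect. 7 concludes.

## 2 Motivation: the tilted $(\ell,S)$ inequalities

By the separation procedure in [12, Sect. 5], a point satisfies all tilted $(\ell,S)$ inequalities if and only if

$$\max_{\ell\in[n]}\Big\{\sum_{i\le\ell}\max\{0,\ x_i-D_{i\ell}z_i,\ \lambda^x_{i\ell}x_i+\lambda^t_{i\ell}t_i\}-y_\ell\Big\}\le0. \tag{1}$$

Here $\lambda^x_{i\ell},\lambda^t_{i\ell}$ are the tilting coefficients, and the third term is omitted where no tilt exists.

To cover generalizations of (1), define a *max-affine circuit* to be a finite sequence of gates. Each gate is a maximum of affine functions, with arbitrary real coefficients, of $(x,z,t)$ and of earlier gates. The *size* is the total number of these affine functions, and the *depth* is the length of the longest chain of gates. The circuit *describes* the set on which its last gate is nonpositive.

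The tilted $(\ell,S)$ relaxation thus has a circuit of depth two and size $O(n^2)$. When $f$ is linear, so does $Q$, by [1]. The next theorem shows what happens for every other $f$.

**Theorem 1** *Assume $f$ is not linear. Let $A$ be a real matrix with $m$ rows and $L$ nonzero entries. There are positive real demands on $n=O(m+L)$ periods, a point $q\in Q$, and vectors $e^1,\dots,e^m$ such that, for all $b$ in a neighborhood of $0\in\mathbb R^m$,*

$$q+\sum_{r\in[m]}b_re^r\in Q\quad\Longleftrightarrow\quad A\xi\le b\ \text{ has a solution}. \tag{2}$$

*The constant in the bound on $n$ does not depend on $f$.*

For a cost with a single price break, the demands can all be equal.

**Theorem 2** *If $A$ is integral, then (2) can be achieved with unit demands, $f(x)=\min\{x,n/2\}$, and $n=O\big(m+\sum_{r,j}\log(1+|A_{rj}|)\big)$.*

## 3 The tangent cones of $Q$

We identify an instance with a finite set of *nodes* on the real line, with first node $o$ and last node $\omega$. Each node $i\ne\omega$ starts a period, whose demand is the distance to the next node. Variables are indexed by these nodes. A pair $(i,j)$ is an *arc* if $i<j$ and a *loop* if $i=j\ne\omega$.

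We begin with the usual shortest path formulation [7].

**Proposition 1** *A point $(x,z,t)$ lies in $Q$ if and only if $z\le1$ and there are weights $w_{ij}\ge0$ on the arcs and loops such that the arc weights form a unit $o$–$\omega$ flow and*

$$z_i=\sum_{j\ge i}w_{ij},\qquad x_i=\sum_{j\ge i}(j-i)w_{ij},\qquad t_i\ge\sum_{j\ge i}f(j-i)w_{ij}. \tag{3}$$

*Proof* For fixed binary $z$, the vertices of the set of feasible $x$ correspond to $o$–$\omega$ paths, where arc $(i,j)$ means $x_i=j-i$ [18,20]. Concavity of $f$ then gives (3), with the loops absorbing the excess in $z$. Conversely, decompose the flow into paths, set $z_i=1$ on a suitable fraction of the paths that avoid $i$, and increase $t$ as needed. □

Consider a real function $\pi$ on the nodes, together with functions

$$p_i(s)=\alpha_i+\beta_i(s-i)+\lambda_if(s-i),\qquad s\ge i,\quad i\ne\omega. \tag{4}$$

The *slack* of a pair $(i,j)$ is $p_i(j)-\pi(j)$. We call $(\pi,p)$ a *certificate* if all $\lambda_i$ and all slacks are nonnegative. By Farkas' lemma, $Q$ is described by $z\le1$ and the inequalities

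$$\sum_i\big((\alpha_i-\pi(i))z_i+\beta_ix_i+\lambda_it_i\big)\ge\pi(\omega)-\pi(o) \tag{5}$$

of all certificates. If (3) holds with equality, the two sides of (5) differ by

$$\sum_{i\le j}w_{ij}\big(p_i(j)-\pi(j)\big). \tag{6}$$

A *pattern* consists of an instance, a set $H$ of arcs and loops, some *marked* arcs outside $H$, and a *base* certificate $(\pi^0,p^0)$, with two properties.

- **(P1)** Every arc of $H$, and each end of every marked arc, lies on an $o$–$\omega$ path in $H$. Only $o$ and $\omega$ lie on all such paths, and $(o,o)\notin H$.
- **(P2)** The base has zero slack exactly on $H$ and on the marked arcs.

A *solution* of the pattern is any $(\pi,p)$ of the form (4) that has zero slack on $H$, nonnegative slack on the marked arcs, and $\lambda_i\ge0$ whenever $\lambda_i^0=0$. Its other slacks may be negative. Let $K$ be the cone of vectors formed by the slacks of solutions on the marked arcs.

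**Lemma 1** *For every pattern, there are $q\in Q$ and vectors $e^r$, one per marked arc, such that $\sum_rb_re^r$ is a feasible direction at $q$ if and only if $\mu^\top b\ge0$ for all $\mu\in K$.*

*Proof* Choose $k$ paths in $H$ that cover its arcs and have no common node except $o,\omega$. Average them, and put weight $1/(2k)$ on each loop of $H$. Let $q$ satisfy (3) with equality. Then $z_i<1$ for $i\ne o$. By (6), the inequality of a certificate is tight at $q$ exactly when the certificate has zero slack on $H$.

Every such certificate is a solution. Conversely, adding a large multiple of the base turns a solution into such a certificate, without changing its marked slacks. So the marked slacks of the certificates tight at $q$ range over $K$.

Let $q^r$ be the point of a path that uses the $r$th marked arc and otherwise only arcs of $H$. Put $e^r:=q^r-q$. Its $z_o$ coordinate is zero. By (6), for a certificate tight at $q$, the left side of (5) evaluated at $e^r$ is the $r$th marked slack. The claim follows. □

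A node is *idle* if no marked arc starts there, and no pair of $H$ starts there except possibly the arc to $\omega$. We need not discuss the functions of idle nodes. In the base, take a steep decreasing line through $(\omega,\pi^0(\omega))$ if that arc is in $H$, and a large constant otherwise. In a solution, take the constant $\pi(\omega)$.

The cones we construct are given by *three-term systems*. Such a system has size $N\ge2$ if it has at most $N$ nonnegative variables and at most $N$ equations

$$\alpha\mu_j+\beta\mu_k=\gamma\mu_l,\qquad \alpha,\beta,\gamma>0. \tag{7}$$

Indices may repeat, and every variable must occur in an equation. The following reduction is standard (cf. [9]).

**Lemma 2** *The cone $\{\mu\ge0:\mu^\top A=0\}$ is a coordinate projection of the solution set of a three-term system of size $O(m+L)$. For integral $A$, there is such a system with all coefficients equal to one and size $O(m+\sum\log(1+|A_{rj}|))$.*

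*Proof* The equation $\zeta+\zeta=\zeta$ provides a zero variable. Add the equations $\mu_r+\zeta=\mu_r$. For each nonzero column of $A$, accumulate the terms $|A_{rj}|\mu_r$ in two running sums, one for each sign of $A_{rj}$, and equate the sums. In the integral case, form each term by doubling and adding. □

A pattern *realizes* a three-term system if $K$ becomes its solution set after some coordinates are deleted and the others are scaled by positive factors. By Farkas' lemma, $A\xi\le b$ is solvable exactly when $\mu^\top b\ge0$ on the cone of Lemma 2. A polyhedron agrees with its tangent cone near $q$. Thus Theorems 1 and 2 follow once the corresponding systems of size $N$ are realized with $O(N)$ nodes.

## 4 Application to flexible cost functions

Our first construction moves a node in order to move the intersection of two tangents to its cost function. We call $f$ *flexible* if there are a concave function $F$, a compact interval $J$, and rescalings

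$$F_\varepsilon(s)=\kappa_\varepsilon f\big(\rho_\varepsilon(s+d_\varepsilon)\big)+(\text{an affine function of }s),\qquad \kappa_\varepsilon,\rho_\varepsilon>0,$$

with the following properties.

- **(F1)** $F$ is continuously differentiable on an open set $O$ that contains $-J$ and $1-J$. We have $O\subseteq(-d_\varepsilon,\infty)$. As $\varepsilon\downarrow0$, $F_\varepsilon$ and its one-sided derivatives converge uniformly on $O$ to $F$ and $F'$.
- **(F2)** For $a\in J$, the tangents to $F(\cdot-a)$ at $0$ and $1$ have different slopes and meet at an abscissa $c(a)\in(0,1)$. The function $c$ is not constant.

*Example:* The tangents to $\sqrt{s-a}$ at $0$ and $1$ meet at $a+\sqrt{a^2-a}$, so $\sqrt x$ is flexible with $J=[-2,-1]$. The tangents to $-(s-a)^2$ always meet at $1/2$.

**Lemma 3** *If $f$ is not linear, then either $f$ is flexible, or $f$ is an affine function minus a positive multiple of $x^2$ or of $e^{\kappa x}$ for some $\kappa\ne0$.*

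We prove this lemma in the Appendix.

### 4.1 A system of equations on a grid

Consider *rows* $u$ and *columns* $v$, identified with real labels, and a set of *edges* $(u,v)$. The unknowns are an affine function $R_u$ for each row and an affine function $C_v$ for each column. An ordinary edge requires $R_u(v)=C_v(u)$. A *weak* edge requires only that its *excess* $R_u(v)-C_v(u)$ be nonnegative. Equations of this type occur in bipartite rigidity [10], and the related equations of plane trusses are known to encode general linear systems [11].

We first rewrite a three-term system using a constant $\mu_0=0$ and averages

$$\mu_l=\theta\mu_j+(1-\theta)\mu_k,\qquad0<\theta<1. \tag{8}$$

If $\gamma=\alpha+\beta$, then (7) has this form. Otherwise, introduce $\mu'=(\alpha\mu_j+\beta\mu_k)/(\alpha+\beta)$. Then (7) says that one of $\mu',\mu_l$ is a weighted average of the other and $\mu_0$. For unit coefficients, every $\theta$ equals $1/2$.

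Create row $0$, columns $0$ and $1$, and a row $u_r:=2r+2$ for each $\mu_r$, $r\ge0$. Add the edges $(0,0)$, $(0,1)$, $(u_0,1)$ and all $(u_r,0)$. Add the weak edges $(u_r,1)$ for $r\ge1$. For each equation (8), create a new row $\bar u>0$ and three new columns $v_1,v_2,v_3>0$ with

$$1/v_2=\theta/v_1+(1-\theta)/v_3.$$

Join each of these columns to rows $0$ and $\bar u$. Also add $(u_j,v_1)$, $(u_l,v_2)$ and $(u_k,v_3)$.

**Lemma 4** *The vectors of excesses of the weak edges are exactly the vectors $(u_r\mu_r)_{r\ge1}$, where $\mu\ge0$ solves the equations (8).*

*Proof* Since $R_0(0)=C_0(0)$, we can subtract one affine function of $(u,v)$ from every $R_u(v)$ and $C_v(u)$ to obtain $R_0=C_0=0$. The edges to row $0$ and column $0$ then say that $R_{u_r}(v)=\phi_ru_rv$ and $C_v(u)=\phi'_vuv$, for arbitrary numbers $\phi_r,\phi'_v$. An ordinary edge $(u_r,v)$ with $v>0$ says that $\phi_r=\phi'_v$.

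A function $R_{\bar u}$ exists exactly when $v\phi'_v$ is affine in $v$ on $\{v_1,v_2,v_3\}$, that is, when $\phi'_v$ is affine in $1/v$ there. This means $\phi_l=\theta\phi_j+(1-\theta)\phi_k$, which is (8) for $\mu_r:=\phi_r-\phi_0$. The excess of $(u_r,1)$ is $u_r\mu_r$. □

### 4.2 From the grid to lot-sizing

A *layout* assigns to each row and each column a line and a *cell* of two nodes. It also assigns to each edge a node, its *source*, to the left of all cells. All these nodes are distinct. On each cell, let $\pi^0$ equal the corresponding line. We require three conditions.

- **(L1)** The lines of row $u$ and column $v$ cross at a single abscissa $c_{uv}$. It lies strictly to the right of the cell of $u$ and strictly to the left of the cell of $v$.
- **(L2)** There are weights $m_{uv}>0$ such that, for fixed $u$, the map $v\mapsto m_{uv}T(c_{uv})$ ranges over exactly the affine functions of $v$ as $T$ ranges over all affine functions. The same holds with the roles of rows and columns exchanged.
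- **(L3)** The source of $(u,v)$ has a function $p^0$ of the form (4), with $\lambda^0>0$, that equals $\pi^0$ on the cells of $u$ and $v$ and exceeds it on all other cells.

**Lemma 5** *A layout extends to a pattern that realizes the three-term system. We may choose any $o$ to its left and any $\omega$ to its right, and insert further nodes between them.*

*Proof* Let $H$ contain the arcs from $o$ to the sources, from each source to its four cell nodes, and from the cell nodes to $\omega$. For each weak edge, remove from $H$ the arc from its source to the left node of its column cell, and mark that arc. Then (P1) holds.

Let $p_o^0$ be a steep increasing line that vanishes between the sources and the cells. Set $\pi^0=p_o^0$ at the sources. Make $\pi^0$ sufficiently negative at $o$, at $\omega$ and at the inserted nodes. Then (P2) holds.

In a solution, the arcs leaving $o$ can be satisfied by taking $p_o=0$ and $\pi=0$ at the sources. Let $T_u$ and $T'_v$ be the affine interpolants of $\pi$ on the cells of $u$ and $v$. On the four cell nodes of an edge, the functions (4) of its source form the three-dimensional space spanned by $1$, $s$ and $\pi^0$. By (L1), this is the space of functions whose chords over the two cells agree at $c_{uv}$. An ordinary edge therefore imposes exactly

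$$T_u(c_{uv})=T'_v(c_{uv}).$$

For a weak edge with column cell $j_1<j_2$, the chord of the source's function over that cell equals $T_u$ at $c_{uv}$ and $T'_v$ at $j_2$. The marked slack is then

$$\frac{j_2-j_1}{j_2-c_{uv}}\big(T_u(c_{uv})-T'_v(c_{uv})\big).$$

By (L2), these are the grid conditions for $R_u(v):=m_{uv}T_u(c_{uv})$ and $C_v(u):=m_{uv}T'_v(c_{uv})$. The marked slacks are fixed positive multiples of the excesses, so Lemma 4 applies. □

The equations in this proof do not involve $f$. This allows the following limiting argument to give an exact realization.

**Proposition 2** *If $f$ is flexible, every three-term system of size $N$ is realized with $O(N)$ nodes.*

*Proof* We construct a layout. Measure positions in units of $\rho_\varepsilon$. For $a\in J$, the functions (4) of a node at $a-d_\varepsilon<0$ then have the form $\alpha+\beta s+\lambda F_\varepsilon(s-a)$.

Choose $\sigma>0$ with $\sigma/(1+\sigma)$ in the interior of $c(J)$. Associate with row $u$ and column $v$ the numbers

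$$U:=1+\delta u,\qquad V:=\sigma(1+\delta^2v),\qquad c_{uv}:=\frac{UV}{1+UV}.$$

Fix $\delta>0$ so small that the $c_{uv}$ are distinct and interior to $c(J)$. Since $(1+UV)T(c_{uv})=T(0)+UV\,T(1)$, condition (L2) holds.

Use the lines

$$L_u(s):=\varepsilon U(1-s)+s/U,\qquad L'_v(s):=V(1-s)+\varepsilon s/V,$$

which cross at $c_{uv}$. The cell of $u$ consists of the nodes with $s/(1-s)=\varepsilon Y$ for $Y\in\{U^2,U^2+\eta\}$. The cell of $v$ consists of those with $(1-s)/s=\varepsilon Y$ for $Y\in\{V^{-2},V^{-2}+\eta\}$.

At a row node, the line of a row with number $\tilde U$ has value $\varepsilon(1-s)(\tilde U+Y/\tilde U)$. At a column node, the line of a column with number $\tilde V$ has value $\varepsilon s(\tilde VY+1/\tilde V)$. Fix $\eta>0$ small enough. Then on each row cell, the lines of all other rows exceed $\pi^0$ by at least a positive constant times $\varepsilon$. The same holds for columns. The row cells lie within $O(\varepsilon)$ of $0$ and the column cells within $O(\varepsilon)$ of $1$, so (L1) holds for small $\varepsilon$.

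Now fix an edge $(u,v)$. The chords of $F_\varepsilon(\cdot-a)$ over its two cells meet at an abscissa that is continuous in $a$ and, by (F1), converges uniformly to $c(a)$. For small $\varepsilon$, some $a\in J$ therefore makes them meet exactly at $c_{uv}$. Place the source at $a-d_\varepsilon$. Uniform convergence also shows that different edges receive different sources.

Choose $\alpha,\beta,\lambda$ so that the two chords of $p^0:=\alpha+\beta s+\lambda F_\varepsilon(s-a)$ are $L_u$ and $L'_v$. The number $\lambda$ is the ratio of the two slope differences, so it is positive and stays bounded as $\varepsilon\downarrow0$. By (F1), the slope of $p^0$ varies by $o(1)$ on an interval of length $O(\varepsilon)$ containing the row cells. Hence $p^0-L_u=o(\varepsilon)$ there. Likewise $p^0-L'_v=o(\varepsilon)$ on the column cells. This gives (L3) for small $\varepsilon$. □

### 4.3 Unit demands

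*Proof of Theorem 2* All weights in (8) are $1/2$. We choose integer labels of size $O(N)$ for which the differences $v-u$ of the edges are distinct. The initial edges already have this property.

For each equation in turn, take $(v_1,v_2,v_3)=(2k,3k,6k)$ and $\bar u=7k$, with $k$ a positive integer. The nine new differences are distinct nonconstant affine functions of $k$. So only $O(N)$ values of $k$ repeat a label or a difference, and some $k=O(N)$ works.

Let $B$ be the largest label, and put $n:=12B+10$. Assign the center $y=-2-4u$ to row $u$ and the center $y=2+4v$ to column $v$. A center $y$ has cell $\{y,y+1\}$ and line $(s-y)^2-s^2$. Then $c_{uv}=2(v-u)$, so (L1) and (L2) hold.

Place the source of $(u,v)$ at $c_{uv}-n/2$, which is to the left of all cells. The minimum of its two lines has the form (4) with $\lambda>0$. It satisfies (L3), because each cell node is strictly nearer to its own center than to any other. Apply Lemma 5 with $o=-n/2-2B-1$, $\omega=o+n$, and all integers between them as nodes. □

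## 5 Application to quadratic and exponential costs

Let $\chi(s)$ be $s^2$ or $e^{\kappa s}$, as in Lemma 3. Now the functions (4) of all nodes form the same space $\mathcal V:=\operatorname{span}\{1,s,\chi\}$, so moving a node gives no new functions. We use instead the fact that $p_i$ is constrained only at nodes $j\ge i$.

A nonzero member of $\mathcal V$ has at most two zeros. If it has two, it changes sign at both. In particular, a member of $\mathcal V$ can be prescribed uniquely at any three points.

We specify the base by values $g$ on the nodes and a function in $\mathcal V$ for each non-idle node. Subtracting a large multiple of $\chi$ from all of these gives $\pi^0$ and $p^0$, with the same slacks and with $\lambda_i^0>0$. In a solution, the functions of non-idle nodes thus have no sign restriction.

### 5.1 A gadget for one equation

The nonnegative nodes form the *tape*, on which $g=0$. Each tape node is *fixed* or *free*. The first two tape nodes are $0$ and $1$. They are fixed, and so is $\omega$. Node $0$ has the zero function. The pair $(0,j)$ is in $H$ if $j$ is fixed, including $j=0$, and is marked if $j$ is free.

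A *port* is a pair $P=\{v,v^*\}$ of consecutive tape nodes greater than $1$, with $v^*$ fixed. Let $r_P$ be $\chi$ minus its chord over $P$. It vanishes on $P$ and is positive at every other node. Define $M$ in the same way from the pair $\{0,1\}$.

Suppose that positive multiples of two such functions, for disjoint pairs, agree at some $s<0$. Their difference has its second zero between the pairs. We conclude:

> $(*)$ The function of the pair further to the right is the smaller one on $(-\infty,s)$ and the larger one on $(s,0)$.

A *gadget* uses three disjoint ports $P_1<P_2<P_3$, a parameter $\tau\in[3,5]$, and negative nodes $s_0>s_1>\dots>s_6$. Given $s_0$, put

$$s_1=s_0-1,\quad s_2=s_0-2,\quad s_4=s_0-\tau,\quad s_5=s_0-6,\quad s_6=s_0-7.$$

For $k=1,2,3$, let $G_k$ be the positive multiple of $r_{P_k}$ determined by $G_1(s_0)=G_2(s_0)=M(s_0)$ and $G_3(s_1)=G_2(s_1)$.

Let $G_4\in\mathcal V$ agree with $G_2$ at $s_1$, with $G_3$ at $s_2$, and with $G_1$ at $s_4$. By $(*)$, $G_4-G_2$ is negative at $s_2$ and positive at $s_4$. Define $s_3$ to be its zero between them. Finally, let $G_5\in\mathcal V$ agree with $G_1$ at $s_4,s_5$ and with $M$ at $s_6$.

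The following table assigns these functions to nodes. It also defines $g$, which equals the function at each node listed in the last column.

| Node $i$ | Function | Nodes $j$ with $(i,j)\in H$ |
|---|---|---|
| $s_2$ | $G_3$ | $s_2,\ s_1,\ P_3$ |
| $s_3$ | $G_2$ | $s_3,\ s_1,\ s_0,\ P_2$ |
| $s_4$ | $G_4$ | $s_4,\ s_3,\ s_2,\ s_1$ |
| $s_5$ | $G_1$ | $s_5,\ s_4,\ s_0,\ P_1$ |
| $s_6$ | $G_5$ | $s_6,\ s_5,\ s_4$ |

The first gadget has $s_0=-1$, and the node $s_6$ of each gadget is the node $s_0$ of the next. The origin $o$ lies one unit to the left of the last gadget. It has function $M$, value $g(o)=M(o)-1$, and arcs in $H$ to $0$, $1$ and every $s_0$ and $s_6$. The remaining nodes other than $\omega$ are idle and have arcs in $H$ to $\omega$.

For a port, write $\nu:=\mu_v/(v^*-v)$, where $\mu_v$ is the slack of $(0,v)$.

**Lemma 6** *Assume every free node lies in a port of some gadget. Then this construction is a pattern. Its cone $K$ consists of the vectors $\mu\ge0$ that satisfy, for each gadget, one equation*

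$$c_1\nu_1+c_2\nu_2+c_3\nu_3=0,\qquad c_1,c_3<0<c_2. \tag{9}$$

*The coefficients depend only on $s_0$, $\tau$ and the three ports.*

*Proof* Every node is reached from $o$ and reaches $\omega$ in $H$. The paths $o,0,\omega$ and $o,1,\omega$ complete the proof of (P1).

By $(*)$, we have $G_2<G_1<M$ to the left of $s_0$, with the reverse order on $(s_0,0)$. We also have $G_3<G_2$ to the left of $s_1$, with the reverse order on $(s_1,0)$. Thus $g<M$ at $s_1,\dots,s_5$, and $G_1,G_2,G_3$ exceed $g$ at all nodes in $(s_0,0)$. Moreover, $G_4>G_2$ to the right of $s_1$, and $G_5>G_1$ to the right of $s_4$. These inequalities give (P2).

Consider a solution. Subtract $p_0$ from $\pi$ and from the functions of all non-idle nodes. Then $p_o$ vanishes at $0$ and $1$, so it is a multiple of $M$. Subtract the same multiple of $g$ and of the assigned functions. Neither step changes $\mu$. Now $\pi$ vanishes at the fixed nodes and at every $s_0$ and $s_6$, and $\pi(v)=-\mu_v$ at the free nodes.

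Write $\tilde G_k$ for the function of the solution that replaces $G_k$. The values at $s_0$ and on the ports determine $\tilde G_1$ and $\tilde G_2$. The condition $\tilde G_3(s_1)=\tilde G_2(s_1)$ and the values on $P_3$ determine $\tilde G_3$. These functions determine $\pi$ at $s_1,\dots,s_5$.

The function $\tilde G_5$ always exists, as it must match only three values. The difference $\tilde G_4-\tilde G_2$ must vanish at $s_1$ and $s_3$, so it must be a multiple of $G_4-G_2$. Hence the only condition imposed by the gadget is

$$\frac{(\tilde G_3-\tilde G_2)(s_2)}{(G_3-G_2)(s_2)}-\frac{(\tilde G_1-\tilde G_2)(s_4)}{(G_1-G_2)(s_4)}=0. \tag{10}$$

The left side is linear in $(\nu_1,\nu_2,\nu_3)$. The first denominator is negative and the second is positive. We find the signs of the coefficients by substituting unit vectors.

For $(1,0,0)$, we have $\tilde G_2=\tilde G_3=0$. The function $\tilde G_1$ has zeros $s_0$ and $v_1^*$, and its chord over $P_1$ has slope one. So it is positive to the left of $s_0$, and $c_1<0$. For $(0,0,1)$, we similarly have $\tilde G_1=\tilde G_2=0$ and $\tilde G_3(s_2)>0$, so $c_3<0$.

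For $(0,1,0)$, put $\psi:=\tilde G_2/G_2$. This function is injective on $(-\infty,0)$, since each $\tilde G_2-cG_2$ is nonzero and already vanishes at $v_2^*$. It is zero at $s_0$ and positive to the left of $s_0$. Hence $0<\psi(s_1)<\psi(s_2)$. Since $\tilde G_1=0$ and $\tilde G_3=\psi(s_1)G_3$, both numerators in (10) are negative. Thus $c_2>0$. □

### 5.2 Prescribing the coefficients

**Proposition 3** *For the quadratic and exponential costs of Lemma 3, every three-term system of size $N$ is realized with $O(N)$ nodes.*

*Proof* At consecutive positive multiples $v$ of four, place the following tape nodes, in this order:

1. For each equation (7), three free nodes, the *copies* of $\mu_j$, $\mu_l$ and $\mu_k$. A copy $v$ has fixed neighbors $v-h$ and $v+1$, with its own $h\in(0,1]$.
2. One pair of fixed nodes $\{v,v+1\}$.
3. For each variable, a free node $v$ with fixed neighbor $v+1$.

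For each copy, add a *link*. This is a gadget on the copy's left port, the fixed pair, and the variable's port. By (9), it imposes

$$\mu_{\rm copy}=h\,\Phi(h,\tau)\,\mu_{\rm variable},\qquad\Phi:=c_3/c_1>0. \tag{11}$$

As $h\downarrow0$, chords over the left port converge to tangents, and the sign arguments above remain valid. So $\Phi$ extends continuously and positively to $h=0$. With $\tau=4$, the factor $h\Phi$ therefore takes every sufficiently small positive value.

For each equation, also add a gadget with $\tau=4$ on the right ports of its three copies. Its coefficients $c_1,c_2,c_3$ do not depend on any $h$. For small $\delta>0$, give the three links the factors

$$\delta\alpha/|c_1|,\qquad\delta\gamma/c_2,\qquad\delta\beta/|c_3|. \tag{12}$$

Then (9) becomes (7). The copies are nonnegative whenever the variables are. □

Lemma 3 and Propositions 2 and 3 complete the proof of Theorem 1.

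## 6 Lower bounds for separation

### 6.1 Max-affine circuits

**Corollary 1** *Assume $f$ is not linear. Let $P=\{\zeta:\exists\xi,\ B\zeta+A\xi\le h\}$ be a nonempty polytope, where $A$ has $m$ rows and $L$ nonzeros. For suitable positive demands on $O(m+L)$ periods, $P$ is affinely isomorphic to the intersection of $Q$ with an affine subspace. For integral $A$, the same holds for the instance of Theorem 2, with its bound on $n$.*

*Proof* Substitute $b=\delta(h-B\zeta)$ in (2). For small $\delta>0$, the preimage of $Q$ under the resulting affine map agrees with $P$ on a neighborhood of $P$. The preimage is convex, so it equals $P$. The map is injective because $P$ contains no line. □

We apply this to a polygon with many edges, obtained by the folding constructions of [2,19]. Counting affine pieces on a low-dimensional section follows [14,17].

**Theorem 3** *Assume $f$ is not linear. For every $k\ge1$, there is an instance with $O(k)$ periods on which every max-affine circuit of depth $D$ that describes $Q$ has size at least $2^{k/(4D+4)}$. There is also such an instance with unit demands and cost $\min\{x,n/2\}$.*

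*Proof* Let $\varphi_j$ be the piecewise linear interpolant of $\xi^2$ on $[0,1]$ at the multiples of $2^{-j}$. It is nondecreasing, and

$$\varphi_j(\xi)=\xi-\tfrac14+\tfrac14\varphi_{j-1}(|2\xi-1|).$$

Consider the system consisting of $\xi\in[0,1]^{k+1}$, $\eta_0\ge\xi_0$, $\eta_k\le1$, and

$$\xi_{j-1}\ge\pm(2\xi_j-1),\qquad4\eta_j\ge4\xi_j-1+\eta_{j-1},\qquad j\in[k].$$

By induction, its projection onto $(\xi_k,\eta_k)$ is the polygon $\varphi_k(\xi_k)\le\eta_k\le1$, which has at least $2^k$ edges. By Corollary 1, this polygon is a planar section of $Q$ on $O(k)$ periods.

Restrict a circuit of size $s\ge2$ to that plane. On a region where all gates of depth at most $j$ are affine, the gates of depth $j+1$ can change their maximizing argument only across at most $s^2/2$ lines. These lines cut the region into at most $s^4$ pieces. Thus the polygon is a union of at most $s^{4D}$ polyhedra, each defined by at most $Ds^2+1$ inequalities. Each edge lies on one of their bounding lines. Since $D\le s$,

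$$2^k\le s^{4D}(Ds^2+1)\le s^{4D+4}.\qquad\square$$

For a fixed $f$, circuits of constant depth and polynomial size therefore describe $Q$ for all demands if and only if $f$ is linear. Otherwise, polynomial size requires depth $\Omega(n/\log n)$. Sorting and acyclic shortest path values have max-affine circuits of polynomial size and polylogarithmic depth. Allowing a bounded number of rounds of these operations in a formula such as (1) does not suffice either.

### 6.2 Membership for quadratic costs

Optimization over $Q$ is an acyclic shortest path problem, so it is both strongly polynomial and in NC. For membership, and hence for separation, we have the following result. Strong polynomiality is meant as in [8], with rational numbers given as pairs of integers.

**Theorem 4** *Let $f(x)=-x^2$. Given positive rational demands and a rational point, deciding whether the point lies in $Q$ is P-complete under NC reductions. This problem has a strongly polynomial algorithm if and only if feasibility of general rational systems $A\xi\le b$ has one.*

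*Proof* Proposition 1 reduces membership to linear feasibility, which is P-complete [6,8]. For the converse, we make Proposition 3 constructive.

In a link, the coefficient $c_3$ is independent of $h$ and $\tau$, while

$$c_1=-\frac{(s_4-s_0)(s_4-v^*)}{(v-s_0)\,(G_1-G_2)(s_4)},\qquad v^*=v-h.$$

The quadratic $G_1-G_2$ vanishes at $s_0$ but not at $v^*$. Thus, for each $h\in[0,1]$, the function $\Phi(h,\cdot)$ is linear-fractional and strictly monotone on $[3,5]$.

Moreover, $\Phi$ is a quotient of two fixed integer polynomials in $h$, $\tau$ and integer positions of size $O(N)$. Its denominator is nonzero at $h=0$ for $\tau\in[3,5]$. Hence $\Phi(0,3)$, $\Phi(0,4)$ and $\Phi(0,5)$ differ by at least $N^{-O(1)}$. It follows that there is an absolute constant $C$ such that $\Phi(0,4)$ lies between $\Phi(h,3)$ and $\Phi(h,5)$ whenever $h\le N^{-C}$.

To obtain a factor $\phi$ from (12), set $h:=\phi/\Phi(0,4)$ and solve $\Phi(h,\tau)=\Phi(0,4)$, which is a linear equation for $\tau$. Take the largest $\delta$ for which every $h$ is at most $N^{-C}$. Each node $s_3$ also solves a linear equation. After this one minimization, every demand is obtained by a constant number of rational operations. The vectors $q$ and $e:=\sum_rb_re^r$ are then computed from paths in $H$, as in Lemma 1.

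The vector $e$ is a feasible direction at $q$ exactly when $A\xi\le b$ is solvable. It remains to choose a step length. Let $\Delta$ be the product of $(1+|a|)a'$ over all fractions $a/a'$ among the demands and the coordinates of $q$ and $e$. Cramer's rule, applied to the vertices and rays of $Q$, gives an integral description of $Q$ with coefficients at most $(n\Delta)^{O(n)}$. Each nonzero slack at $q$ is at least $1/\Delta$. So, for an absolute integer constant $C'$,

$$q+(n\Delta)^{-C'n}e\in Q\quad\Longleftrightarrow\quad A\xi\le b\text{ is solvable}.$$

The number of arithmetic operations is polynomial in the dimensions of $A$, and all numbers have polynomial length. The reduction is also in NC, since iterated sums and products, minima and paths can be computed in NC. □

## 7 Conclusion

We have shown that every nonlinear continuous concave cost lets the uncapacitated lot-sizing polyhedron encode arbitrary linear systems, given suitable demands. The tilted $(\ell,S)$ inequalities therefore cannot be extended to an exact description that keeps the form of their separation. Our bounds concern exact descriptions in the original variables, so they are consistent with the compact formulation (3) and with the computational results of [12]. The demands in Theorem 1 may be irrational, and we prove the complexity statements of Theorem 4 only for quadratic costs. It would be interesting to know whether Theorem 3 holds for quadratic costs with unit demands.

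## Appendix: Proof of Lemma 3

Suppose first that $f'_-(x_0)>f'_+(x_0)$ for some $x_0>0$. Put

$$F_\varepsilon(s):=\frac{f\big(x_0+\varepsilon(s-\frac12)\big)-f(x_0)-\varepsilon f'_+(x_0)(s-\frac12)}{\varepsilon\big(f'_-(x_0)-f'_+(x_0)\big)}.$$

On compact sets that avoid $1/2$, these functions and their one-sided derivatives converge uniformly to $F(s)=\min\{s-\frac12,0\}$ and $F'$. With $J=[-\frac14,\frac14]$ we have $c(a)=\frac12+a$, so $f$ is flexible.

Otherwise $f$ is continuously differentiable on $(0,\infty)$. Whenever $f'(x)>f'(x+h)$, there is a unique $\theta(x,h)\in(0,1)$ with

$$\frac{f(x+h)-f(x)}h=\theta f'(x)+(1-\theta)f'(x+h). \tag{13}$$

The tangents at $x$ and $x+h$ meet at $x+\theta h$. If some $\theta(\cdot,h)$ is defined and nonconstant on a compact interval, then $f$ is flexible with $F_\varepsilon(s)=F(s)=f(hs)$. Assume that this never happens.

We claim that $f$ is strictly concave. If not, it is affine on a maximal interval, which has an endpoint $y\in(0,\infty)$ because $f$ is not linear. For small $h$, the function $\theta(\cdot,h)$ is defined on $(y-h,y)$. If $y$ is the right endpoint, then $(y-x)/h\le\theta<1$ there. If it is the left endpoint, then $0<\theta\le(y-x)/h$. In both cases $\theta$ is nonconstant, a contradiction.

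Thus (13) holds for all $x,h>0$ with a continuous $\theta=\theta(h)$. Mean value equations of this type are classical [16], and we solve this one directly. Let $W$ be the vector space of continuously differentiable functions on $(0,\infty)$ that satisfy (13) with this $\theta$.

If $g\in W$ and $g(x_0)=g'(x_0)=0$, then

$$g'(s)=\frac{g(s)}{(s-x_0)\big(1-\theta(s-x_0)\big)},\qquad s>x_0.$$

If also $g(x_0+1)=0$, uniqueness for linear differential equations gives $g=0$ on $(x_0,\infty)$. So the restrictions of $W$ to each interval $(x_0,\infty)$ form a space of dimension at most three. Four independent members of $W$ would remain independent on some such interval. Hence $W=\operatorname{span}\{1,s,f\}$.

The space $W$ contains $f(\cdot+a)$ for every $a>0$. Being finite-dimensional, it also contains the pointwise limit $f'$ of the difference quotients. Therefore $f'=\kappa f+(\text{an affine function})$. If $\kappa=0$, then $f$ is quadratic. Otherwise it is an affine function plus a multiple of $e^{\kappa x}$. In both cases, strict concavity makes the coefficient of the nonlinear term negative. □

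## References

1. Barany, I., Van Roy, T., Wolsey, L.A.: Uncapacitated lot-sizing: the convex hull of solutions. Math. Program. Study **22**, 32–43 (1984)
2. Ben-Tal, A., Nemirovski, A.: On polyhedral approximations of the second-order cone. Math. Oper. Res. **26**, 193–205 (2001)
3. Billera, L.J., Sarangarajan, A.: All 0–1 polytopes are traveling salesman polytopes. Combinatorica **16**, 175–188 (1996)
4. De Loera, J.A., Onn, S.: All linear and integer programs are slim 3-way transportation programs. SIAM J. Optim. **17**, 806–821 (2006)
5. Dey, S.S., Kocuk, B.: Convexification of a separable function over a polyhedral ground set. arXiv:2510.16595 (2025)
6. Dobkin, D., Lipton, R.J., Reiss, S.: Linear programming is log-space hard for P. Inf. Process. Lett. **8**, 96–97 (1979)
7. Eppen, G.D., Martin, R.K.: Solving multi-item capacitated lot-sizing problems using variable redefinition. Oper. Res. **35**, 832–848 (1987)
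8. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
9. Itai, A.: Two-commodity flow. J. ACM **25**, 596–611 (1978)
10. Kalai, G., Nevo, E., Novik, I.: Bipartite rigidity. Trans. Am. Math. Soc. **368**, 5515–5545 (2016)
11. Kyng, R., Zhang, P.: Hardness results for structured linear systems. In: Proceedings of FOCS (2017)
12. Lim, C.H., Linderoth, J., Luedtke, J.: Valid inequalities for separable concave constraints with indicator variables. Math. Program. **172**, 415–442 (2018)
13. Magnanti, T.L., Stratila, D.: Strongly polynomial primal-dual algorithms for concave cost combinatorial optimization problems. arXiv:1202.2654 (2012)
14. Mulmuley, K.: Lower bounds in a parallel model without bit operations. SIAM J. Comput. **28**, 1460–1509 (1999)
15. Průša, D., Werner, T.: Universality of the local marginal polytope. IEEE Trans. Pattern Anal. Mach. Intell. **37**, 898–904 (2015)
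16. Sahoo, P.K., Riedel, T.: Mean Value Theorems and Functional Equations. World Scientific, Singapore (1998)
17. Telgarsky, M.: Benefits of depth in neural networks. In: Proceedings of COLT (2016)
18. Wagner, H.M., Whitin, T.M.: Dynamic version of the economic lot size model. Manag. Sci. **5**, 89–96 (1958)
19. Yarotsky, D.: Error bounds for approximations with deep ReLU networks. Neural Netw. **94**, 103–114 (2017)
20. Zangwill, W.I.: Minimum concave cost flows in certain networks. Manag. Sci. **14**, 429–450 (1968)
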